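# The Graphical Lasso Can Be Inconsistent for Every Tuning Parameter on Bounded-Degree, Well-Conditioned Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—Large Gaussian graphical models are often split into small overlapping pieces, on the grounds that a single $\ell_1$ penalized likelihood is unreliable when variables outnumber observations. We prove that this concern is justified in the worst case, even under bounded degree and bounded eigenvalues. For every $\varepsilon>0$ and every large sample size $n$, we construct a model on $\lfloor n^{1+\varepsilon}\rfloor$ variables whose degree and condition number are bounded in terms of $\varepsilon$ alone. With probability tending to one, the graphical lasso applied to the sample covariance matrix misses some entry of the precision matrix by a constant, simultaneously for all positive tuning parameters. The exponent is optimal, since the estimator is known to be consistent on such models when $p\log p=o(n)$. On the same models, the same estimator applied to overlapping blocks of bounded size has error $O(\sqrt{\log p/n})$. The proof builds a cascade in which the shrinkage of some edges creates false edges, and these create further false edges that concentrate on a few nodes.

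**Index Terms**—Gaussian graphical model, graphical lasso, overlapping decomposition, inconsistency, irrepresentability

## 1 Introduction

The graphical lasso [2], [3] estimates the precision matrix of $p$ Gaussian variables from $n$ observations by solving one penalized likelihood problem. Its intended use includes the case where $p$ is much larger than $n$ and each variable interacts with only a few others.

Song, Han and Xie [1] argue that in this case the single problem should be replaced by small overlapping ones. Their theoretical reason is the error bound $\sqrt{(p+s)\log p/n}$ of [4], where $s$ counts the edges, which stops tending to zero once $p$ reaches $n$. An upper bound cannot show that an estimator fails, however. Moreover, this bound adds up the errors of all entries, so it is compatible with every single entry being accurate.

Entrywise accuracy of the graphical lasso from $O(\log p)$ samples is known under an irrepresentability condition [5]. Estimators that treat one variable at a time do not need that condition [7]. This leaves a basic question. Are bounded degree and bounded eigenvalues enough for the graphical lasso too, or does solving for all variables together cause real harm?

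We show that it can cause real harm. The contributions are as follows.

1) For every $\varepsilon>0$, we give models with $p=\lfloor n^{1+\varepsilon}\rfloor$, bounded degree and bounded eigenvalues on which no tuning parameter makes the graphical lasso entrywise consistent. Inconsistency in the spectral and Frobenius norms follows.
2) We identify the mechanism for tuning parameters $\lambda$ between a large multiple of $\sqrt{\log n/n}$ and a small constant. Some node acquires at least of order $\lambda^{-2}$ false edges, and an off-diagonal entry of true size $O(\lambda)$ is estimated to have constant size.
3) We deduce that, on these models and at a tuning parameter of order $\sqrt{\log p/n}$, bounded overlapping sub-problems are consistent while the single problem is not.

These are worst-case results. The constants are large, and the models have some nonzero entries that tend to zero with $n$.

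Section 2 reviews related work and Section 3 states the main theorem. Section 4 constructs the cascade for one tuning parameter. Section 5 treats all tuning parameters at once. Section 6 gives the comparison with overlapping decomposition, and Section 7 concludes.

## 2 Related Work

Rothman et al. [4] prove that, under bounded eigenvalues and for a suitable $\lambda\asymp\sqrt{\log p/n}$, the Frobenius error of the graphical lasso is $O_P(\sqrt{(p+s)\log p/n})$ when this quantity tends to zero. For bounded degree this requires $p\log p=o(n)$. Ravikumar et al. [5] obtain entrywise and spectral bounds for much larger $p$, assuming irrepresentability and further norm bounds. Our theorem shows that without additional assumptions the range of [4] cannot be enlarged by any power of $n$, even if only entrywise consistency is wanted.

The closest negative results concern other settings. Meinshausen [8] gives a model of fixed dimension on which the graphical lasso selects the wrong graph, and Heinävaara et al. [9] study further failures of selection. In fixed dimension the entries themselves remain consistently estimable by the graphical lasso. Kelner et al. [10] show experimentally that it needs many samples on ill-conditioned models. To our knowledge, inconsistency of the entries under bounded degree and bounded eigenvalues has not been shown before.

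Local alternatives include neighborhood regression [6], CLIME [7] and greedy selection [15]. Mazumder and Hastie [11] and Witten et al. [12] show that the graphical lasso splits exactly over the components of the thresholded sample covariance matrix. Approximate splitting and closed forms are studied in [13], [14].

Our proof builds a candidate solution together with a subgradient, following the primal-dual witness method [5], [16]. That method normally certifies the true support. Here it certifies an approximate solution with many false edges.

## 3 Problem Setup

### 3.1 Preliminary: The Graphical Lasso

Let $x_1,\dots,x_n$ be independent samples from $N(0,\Sigma^*)$. Put $\Omega^*=(\Sigma^*)^{-1}$ and $S=\frac1n\sum_i x_ix_i^T$. For $\lambda>0$, the graphical lasso is the almost surely unique minimizer

$$\widehat\Omega_\lambda=\arg\min_{\Omega\succ0}\ \operatorname{tr}(S\Omega)-\log\det\Omega+\lambda\sum_{i\ne j}|\Omega_{ij}|. \tag{1}$$

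Let $\partial(\Omega)$ be the set of symmetric matrices $Z$ with zero diagonal and entries in $[-1,1]$ such that $Z_{ij}=\operatorname{sign}\Omega_{ij}$ whenever $i\ne j$ and $\Omega_{ij}\neq0$. The minimizer is characterized by

$$\widehat\Omega_\lambda^{-1}-S\in\lambda\,\partial(\widehat\Omega_\lambda). \tag{2}$$

In particular, suppose that the variables are partitioned into blocks and $|S_{ij}|\le\lambda$ between different blocks. Then $\widehat\Omega_\lambda$ is the direct sum of the solutions on the blocks [11], [12].

We write $|T|_{\max}$ for the largest absolute entry of $T$, $\|T\|$ for its spectral norm, and $\|T\|_F$ for its Frobenius norm. The Schatten norm $\|T\|_4=(\operatorname{tr}(T^TT)^2)^{1/4}$ satisfies $\|T\|\le\|T\|_4\le\|T\|_F$. Expanding the trace shows that $\|T\|_4\le\|T'\|_4$ whenever $|T_{ij}|\le T'_{ij}$ for all $i,j$.

### 3.2 Problem Definition and Main Result

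Let $\mathcal U(p,d,\kappa)$ be the set of $p\times p$ precision matrices with at most $d$ nonzero entries in each row and all eigenvalues in $[1/\kappa,\kappa]$.

**Problem Definition.** *For fixed $d$ and $\kappa$, how quickly can $p$ grow with $n$ if some choice of $\lambda$ is to make $|\widehat\Omega_\lambda-\Omega^*|_{\max}$ tend to zero throughout $\mathcal U(p,d,\kappa)$?*

**Theorem 1.** *For every $\varepsilon>0$ there are positive constants $d,\kappa,c,C_0,\lambda_0$ with the following property. For all large $n$ and $p=\lfloor n^{1+\varepsilon}\rfloor$, there is $\Omega^*\in\mathcal U(p,d,\kappa)$ such that, with probability tending to one,*

$$\inf_{\lambda>0}\ |\widehat\Omega_\lambda-\Omega^*|_{\max}\ge c. \tag{3}$$

*On the same event, for every $\lambda\in[C_0\sqrt{\log n/n},\lambda_0]$ there are nodes $u\neq u'$ such that*

- *row $u$ of $\widehat\Omega_\lambda$ is nonzero in at least $c\lambda^{-2}$ positions where $\Omega^*$ is zero;*
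- *$(\widehat\Omega_\lambda-\Omega^*)_{uu'}\ge c$, while $|\Omega^*_{uu'}|\le C_0\lambda$.*

Since (3) holds for all $\lambda$ simultaneously, it covers data-dependent and oracle choices of the tuning parameter. The proof is completed in Section 5.2.

## 4 The Proposed Construction

If a precision matrix is perturbed by $\lambda X$, its inverse $\Sigma$ changes by $-\lambda\Sigma X\Sigma$ to first order. By (2), a false edge with $X_{ij}>0$ therefore needs $(\Sigma X\Sigma)_{ij}=-1$. We arrange layers of false edges so that each layer supplies this value for the next.

The input to a layer is a pattern with mean zero and small spectral norm. Only its larger entries cross the threshold, so the resulting pattern of edges has positive mean and much larger spectral norm. Repeating this step makes the number of false edges per node grow geometrically.

Throughout this section, $\alpha\in(0,1/100]$ is fixed. The letter $C$ denotes constants that depend only on $\alpha$.

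### 4.1 A Cascade of False Edges

Let $b=3^7$, and let $v$ be a power of $3$ so large that $vb\le(v/b)^{1+\alpha}$. In particular, $v\ge b^4$.

For $t=3^{l+1}$ with $l\geq1$, identify $[t]$ with $\mathbb F_3^l\times\mathbb F_3$. Define the standard incidence matrix

$$M_t\big((x,y),(x',y')\big)=\mathbb 1\{y+y'=\langle x,x'\rangle\},\qquad V_t=M_t-\tfrac13\mathbf 1\mathbf 1^T .$$

The matrix $M_t$ is symmetric, with $t/3$ ones in each row. Two rows with different $x$ share $t/9$ ones, and two distinct rows with the same $x$ share none. Hence $V_t^2$ is block diagonal with $3\times3$ blocks $\frac t9(3I-\mathbf 1\mathbf 1^T)$, and

$$V_t\mathbf 1=0,\qquad V_tM_t=V_t^2,\qquad\|V_t\|=\sqrt{t/3}. \tag{4}$$

Set

$$(t_k,r_k,\rho_k)=\begin{cases}(v,\ v,\ 1),&k\text{ even},\\ (b,\ 1,\ v/b^2),&k\text{ odd},\end{cases}\qquad s_k=t_{k-1}r_k,\qquad\gamma_k=\frac{27}{2s_k}.$$

In both cases $s_k=b\,t_k\rho_k$.

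We define node sets $G_k$ recursively, each with a distinguished *top layer*. The set $G_{-1}$ is a single node, which is its top layer. For $k\ge0$, the set $G_k$ consists of $t_k$ disjoint copies of $G_{k-1}$, indexed by $a\in[t_k]$, and a new top layer. Every new node has a *type* $i\in[t_k]$.

- **New nodes.** For $k=0$ there is one new node of each type. For $k\ge1$, partition the top layer of $G_{k-2}$ into cells of size $r_k$. For each cell, create $\rho_k$ new nodes of each type.
- **Pattern.** The matrix $P_k$ has entry $M_{t_k}(i,a)$ in the row of a new node of type $i$ and the column of any top node of copy $a$ of $G_{k-1}$.
- **Coupling.** For $k\geq1$, write the top nodes of the copies of $G_{k-2}$ inside $G_k$ as $(a,a',z)$. Here $a\in[t_k]$, $a'\in[t_{k-1}]$, and $z$ is a top node of $G_{k-2}$. The matrix $A_k$ has entry $-\gamma_kV_{t_k}(i,a)$ in column $(a,a',z)$ and the row of any new node of type $i$ created for the cell of $z$.

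All other entries are zero. The top layer of $G_{2j}$ has $v$ nodes and that of $G_{2j-1}$ has $(v/b)^j$ nodes, so the required partitions exist.

Fix $J\ge1$ and $K=2J$. Inside $G_K$, let $U_k$ be the union of the top layers of all copies of $G_k$. From now on, $P_k$ and $A_k$ denote the direct sums over these copies, viewed as matrices indexed by $G_K$. Thus $P_k$ is supported on $U_k\times U_{k-1}$ and $A_k$ on $U_k\times U_{k-2}$. Matrices with indices outside their defined ranges are zero. Put

$$A=\sum_kA_k,\qquad\Sigma_x=I+A+A^T,\qquad D=|U_{K-1}|=v(v/b)^J .$$

The matrix $A$ consists of blocks $-\gamma_kV_{t_k}\otimes\mathbf 1_{\rho_k\times s_k}$, one for each cell in each copy, with disjoint row sets and disjoint column sets. Each block has norm

$$\gamma_k\sqrt{t_k\rho_ks_k/3}=\frac{27}{2\sqrt{3b}}=\frac16 .$$

Hence $\|A\|=1/6$.

Finally, set $\eta_{K+1}=0$, $\eta_K=1/2$ and

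$$\eta_{k-1}=\tfrac13\left(1+\eta_k-\tfrac3b\eta_{k+1}\right),\qquad k=K,\dots,1. \tag{5}$$

By induction, $\eta_0,\dots,\eta_K\in[0.45,0.5]$. Define

$$X_0=\eta_0(P_0+P_0^T),\qquad X_1=\sum_{k=1}^K\eta_k(P_k+P_k^T),\qquad X=X_0+X_1 .$$

The matrix $X_0$ will describe weak true edges, and $X_1$ the false edges that they cause.

**Lemma 1.** *The matrix $\Sigma_xX\Sigma_x$ equals $-1$ on the support of $X_1$, and its other entries have absolute value at most $3/4$. It vanishes between layers of equal parity.*

**Proof.** Put $F_k=A_kP_{k-1}^T$. We use four facts. The first two are stated within one copy of $G_k$; the corresponding entries between different copies are zero.

(i) Take a new node of type $i$ and a top node of copy $a$ of $G_{k-1}$. The sum defining their entry of $F_k$ has $r_kt_{k-1}/3=s_k/3$ equal nonzero terms, so it equals $-\frac92V_{t_k}(i,a)$. This is $-3$ where $P_k=1$ and $3/2$ where $P_k=0$.

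(ii) Take a node of $U_{k-2}$ in copy $a$ and a node of $U_{k-1}$ in copy $\tilde a$. By (4), their entry of $A_k^TP_k$ is $-\gamma_k\rho_kV_{t_k}^2(a,\tilde a)$. This is $-3/b$ if $a=\tilde a$, and is $0$ or $3/(2b)$ otherwise.

(iii) A column of $P_k$ is supported in the top layer of one copy of $G_k$. A row of $A_{k+2}$ meets that layer in at most one cell. Therefore

$$|A_{k+2}P_k|_{\max}\le\tfrac23\gamma_{k+2}r_{k+2}\le9/b .$$

(iv) We have $P_kA_{k-1}=0$ and $F_kA_{k-1}=0$. Indeed, the rows of $P_k$ and $F_k$ are constant on the top layer of each copy of $G_{k-1}$, while each column of $A_{k-1}$ is supported on one such layer and sums to zero. Also $A_{k+1}F_k^T=0$, because by (i) each entry is a multiple of a row sum of $V_{t_k}$.

Using (iv),

$$\begin{aligned}\Sigma_xP_k\Sigma_x&=(I+A_{k+2}+A_k^T)\,P_k\,(I+A_{k+1}^T+A_{k-1})\\&=P_k+A_{k+2}P_k+A_k^TP_k+F_{k+1}^T .\end{aligned}$$

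So $\Sigma_xX\Sigma_x$ is nonzero only between layers whose indices differ by one or three. At difference three, its entries are at most $9/(2b)$ in absolute value by (iii). On $U_k\times U_{k-1}$ it equals

$$\eta_kP_k+\eta_{k-1}F_k+\eta_{k+1}(A_{k+1}^TP_{k+1})^T,$$

with the middle term absent for $k=0$.

Let $k\ge1$ and consider two nodes in the same copy of $G_k$. Where $P_k=1$, the value is $\eta_k-3\eta_{k-1}-\frac3b\eta_{k+1}$, which is $-1$ by (5). Where $P_k=0$, it is $\frac32\eta_{k-1}-\frac3b\eta_{k+1}\in[0,3/4]$. Between different copies, the absolute value is at most $3/(4b)$. For $k=0$, every absolute value is at most $1/2$. □

We also need three counts. For $k\in\{2j-1,2j\}$, there are at most $C(vb)^{J-j}$ copies of $G_k$. Each has at most $C(v/b)^j$ top nodes and contributes at most $C(v/b)^j$ ones to $P_k$. Bounding the Schatten norm of each block by its Frobenius norm gives

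$$\|P_k\|_4^4\le C(vb)^{J-j}(v/b)^{2j}\le CD^2(b^3/v)^{J-j}.$$

Summing geometric series, and using $(vb)^J\le D^{1+\alpha}$, we obtain

$$|G_K|\le CD^{1+\alpha},\qquad\sum_k\|P_k\|_F^2\le CD^{1+\alpha},\qquad\sum_k\|P_k\|_4\le C\sqrt D. \tag{6}$$

The last bound will control the error of the first-order approximation over the whole cascade.

### 4.2 Making the Precision Matrix Sparse

The covariance $\Sigma_x$ is sparse, but its inverse need not be. We repair this by adding observed variables. Let

$$B=m^{-1/2}\left(\tfrac12I+2A\right)\otimes\mathbf 1_m^T,\qquad\Xi=\tfrac34I-4AA^T,$$

where the constant integer $m$ is chosen below. Then $BB^T+\Xi=\Sigma_x$, $\|B\|\le5/6$ and $\Xi\succeq\frac{23}{36}I$. Moreover, $\Xi$ is block diagonal with blocks of size at most $v$. Define

$$\Sigma_0=\begin{bmatrix}\Sigma_x&B\\B^T&I\end{bmatrix},\qquad\Omega_0=\Sigma_0^{-1}=\begin{bmatrix}\Xi^{-1}&-\Xi^{-1}B\\-B^T\Xi^{-1}&I+B^T\Xi^{-1}B\end{bmatrix}.$$

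Extend $X_0,X_1,X$ by zeros. Put $\Phi=\Sigma_0X\Sigma_0$ and $\mathcal S=\operatorname{supp}\Omega_0\cup\operatorname{supp}X_1$.

**Lemma 2.** *For a sufficiently large $m$ depending only on $\alpha$, the following hold for every $J$.*

- *(a) The dimension is at most $CD^{1+\alpha}$. The matrices $\Omega_0,\Sigma_0,X_0$ have at most $C$ nonzero entries per row. The eigenvalues of $\Omega_0$ lie in $[3/7,4]$, and its nonzero entries have absolute value at least $1/C$.*
- *(b) $\Phi=-1$ on $\operatorname{supp}X_1$, $\Phi=0$ on $\operatorname{supp}\Omega_0$, and $|\Phi_{ij}|\le3/4$ outside $\mathcal S$. In particular, the two supports are disjoint.*
- *(c) $|\mathcal S|\le CD^{1+\alpha}$, and the indicator matrix of $\mathcal S$ satisfies $\|\mathbf 1_{\mathcal S}\|_4\le C\sqrt D$.*
- *(d) There are nodes $u\ne u'$ with $(\Omega_0)_{uu'}=0$ and sets $\Lambda_u,\Lambda_{u'}$ such that $X_1e_w=\frac12\mathbf 1_{\Lambda_w}$ for $w\in\{u,u'\}$. Both sets have size $D/3$, their intersection has size $D/9$, and $\Sigma_0$ is the identity on their union.*

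**Proof.** (a) The dimension bound follows from (6). Sparsity follows from that of $A$ and $P_0$ and from the block structure of $\Xi$. The norm of a positive semidefinite $2\times2$ block matrix is at most the sum of the norms of its diagonal blocks, which gives $\|\Sigma_0\|\le7/3$ and $\|\Omega_0\|\le4$. Each entry of $\Omega_0$ is a sum of boundedly many terms from a finite set that does not depend on $J$. So the entries take finitely many values.

(b) The blocks of $\Phi$ involving added variables are $\Sigma_xXB$, its transpose, and $B^TXB$. Their entries are at most $C/\sqrt m$ in absolute value, with $C$ independent of $m$. Choose $m$ to make this at most $3/4$. Give each added variable the parity of the node of $G_K$ that indexes it. Then $\Sigma_0$ and $\Omega_0$ connect only equal parities, while $X$ and $\Phi$ connect only opposite parities. Lemma 1 gives the rest.

(c) The indicator matrix of $\operatorname{supp}\Omega_0$ has bounded spectral norm. Its Schatten norm is therefore at most $CD^{(1+\alpha)/4}\le C\sqrt D$. Combine this with (6).

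(d) Take $u,u'\in U_K$ whose types have different $x$ coordinates. The sets $\Lambda_u,\Lambda_{u'}\subseteq U_{K-1}$ have the stated sizes by the properties of $M_v$. The matrix $A$ has no entries within a layer, so $\Sigma_0$ is the identity on $U_{K-1}$. The block of $\Xi$ on $U_K$ is a linear combination of $I$ and $V_v^2$, so $(\Xi^{-1})_{uu'}=0$. □

### 4.3 From the Cascade to the Exact Solution

We first record that an approximate solution of (2) is close to the exact one.

**Lemma 3.** *Suppose that $0\prec\widetilde\Omega\preceq5I$, $Z\in\partial(\widetilde\Omega)$, and $R=\widetilde\Omega^{-1}-S-\lambda Z$ satisfies $\|R\|_F\le1/10$. Then $\|\widehat\Omega_\lambda-\widetilde\Omega\|_F\le50\|R\|_F$.*

**Proof.** Let $T=\widetilde\Omega^{-1/2}(\widehat\Omega_\lambda-\widetilde\Omega)\widetilde\Omega^{-1/2}$ and $x=\|T\|_F$. Then $\|\widehat\Omega_\lambda-\widetilde\Omega\|_F\le5x$. By (2) and monotonicity of subgradients,

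$$\frac{x^2}{1+x}\le\operatorname{tr}\big(T^2(I+T)^{-1}\big)=\langle\widetilde\Omega^{-1}-\widehat\Omega_\lambda^{-1},\widehat\Omega_\lambda-\widetilde\Omega\rangle\le\langle R,\widehat\Omega_\lambda-\widetilde\Omega\rangle\le5x\|R\|_F .$$

Hence $x\le10\|R\|_F$. □

Choose a small constant $\delta>0$, and then a constant $\lambda_0>0$ that is small in terms of $\delta$. The constants $C$ below depend on neither. Given $\mu\in(0,\lambda_0]$, take the largest $J$ with $\mu^2D\le\delta^2$, so that

$$\theta:=\mu^2D\in[\delta^2b/v,\ \delta^2]. \tag{7}$$

Let $Z_0$ be the sign matrix of $\Omega_0$ with its diagonal set to zero. The true precision matrix of the cascade is

$$\Omega^\mu=\Omega_0+\mu\Gamma,\qquad\Gamma=\Omega_0Z_0\Omega_0-X_0 . \tag{8}$$

The first term of $\Gamma$ compensates for the shrinkage of the edges of $\Omega_0$. The second starts the cascade. The matrix $\Gamma$ has bounded entries and boundedly many nonzero entries per row. Thus $\Omega^\mu$ has at most $C$ nonzero entries per row, eigenvalues in $[1/3,5]$, and dimension at most $C\mu^{-2-2\alpha}$.

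For a sample covariance matrix $S$ on these variables, put $N=S-(\Omega^\mu)^{-1}$. Let $Y$ be the symmetric matrix supported on $\mathcal S$ that solves

$$(\Sigma_0Y\Sigma_0+N)_{ij}=0\qquad\text{for }(i,j)\in\mathcal S. \tag{9}$$

Since $\Sigma_0\succeq I/4$, this solution exists, is unique, is linear in $N$, and satisfies $\|Y\|_F\le16\|N\|_F$.

**Theorem 2.** *There is $c>0$, depending only on $\alpha$, such that the following holds. Suppose that*

$$|N|_{\max}\le\delta\mu,\qquad|Y|_{\max}\le\delta\mu,\qquad\mu\le\lambda\le\mu+\mu^{1+2\alpha}. \tag{10}$$

*Then $(\widehat\Omega_\lambda-\Omega^\mu)_{uu'}\ge c$ and $|\Omega^\mu_{uu'}|\le C\mu$. Moreover, row $u$ of $\widehat\Omega_\lambda$ is nonzero in at least $c\lambda^{-2}$ positions where $\Omega^\mu$ is zero.*

**Proof.** *Step 1: the candidate.* Put $\widetilde\Omega=\Omega_0+\mu X_1+Y$. By (10) and Lemma 2, its support is $\mathcal S$. It has the signs of $\Omega_0$ on $\operatorname{supp}\Omega_0$ and is positive on $\operatorname{supp}X_1$. Lemma 2(a) and (c) also give

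$$\|\mu X_1+Y\|_4\le C\sqrt\theta,\qquad\|\mu\Gamma\|_4\le C\sqrt\theta. \tag{11}$$

For small $\delta$, the eigenvalues of $\widetilde\Omega$ therefore lie in $[1/3,5]$.

*Step 2: the residual.* We use the identity

$$(\Omega_0+T)^{-1}=\Sigma_0-\Sigma_0T\Sigma_0+\Sigma_0T(\Omega_0+T)^{-1}T\Sigma_0 .$$

For either matrix $T$ in (11), Hölder's inequality bounds the Frobenius norm of the last term by $C\|T\|_4^2\le C\theta$. Subtracting the two expansions and using (8),

$$\widetilde\Omega^{-1}-S=\mu(Z_0-\Phi)-(\Sigma_0Y\Sigma_0+N)+R_0,\qquad\|R_0\|_F\le C\theta. \tag{12}$$

On $\mathcal S$, define $Z=Z_0-\Phi$. By Lemma 2(b), this is zero on the diagonal and equals the sign of $\widetilde\Omega$ on the rest of $\mathcal S$. Outside $\mathcal S$, define

$$Z=-\lambda^{-1}(\mu\Phi+\Sigma_0Y\Sigma_0+N).$$

Since $\Sigma_0$ is sparse, these entries have absolute value at most $3/4+C\delta\le1$. Thus $Z\in\partial(\widetilde\Omega)$. By (9), (12) and $D\le\mu^{-2}$,

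$$\|\widetilde\Omega^{-1}-S-\lambda Z\|_F\le C\theta+(\lambda-\mu)\sqrt{|\mathcal S|}\le C\theta+C\mu^\alpha\le C\theta,$$

where the last step holds for small $\lambda_0$ by (7). Lemma 3 yields

$$\|\widehat\Omega_\lambda-\widetilde\Omega\|_F\le C\theta. \tag{13}$$

*Step 3: two columns of the error.* Let $\Delta=\widehat\Omega_\lambda-\Omega^\mu$ and $W=\widehat\Omega_\lambda^{-1}$. For $w\in\{u,u'\}$, column $w$ of $Y$ has at most $D/3+C$ nonzero entries. Hence

$$\left\|\Delta e_w-\tfrac\mu2\mathbf 1_{\Lambda_w}\right\|_2\le C\theta+C\delta\mu\sqrt D+C\mu\le C\delta\sqrt\theta. \tag{14}$$

It follows that $\Delta e_u$ vanishes in at most $C\delta^2D$ positions of $\Lambda_u$. Row $u$ of $\Omega^\mu$ has at most $C$ nonzero entries. So at least $D/4\ge c\lambda^{-2}$ positions of $\Lambda_u$ are false edges.

*Step 4: one entry of the error.* Put $E=W-(\Omega^\mu)^{-1}$. Expanding $\Omega^\mu W\Omega^\mu$ with $\Omega^\mu=\widehat\Omega_\lambda-\Delta$ gives the exact identity

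$$\Delta=\Delta W\Delta-\Omega^\mu E\,\Omega^\mu .$$

By (2) and (10), $|E|_{\max}\le3\mu$. So the entries of $\Omega^\mu E\,\Omega^\mu$ are at most $C\mu$ in absolute value. By (11) and (13), $\|W-\Sigma_0\|\le C\delta$. Now (14) and Lemma 2(d) give

$$\Delta_{uu'}\ge\frac{\mu^2}4|\Lambda_u\cap\Lambda_{u'}|-C\delta\theta-C\mu=\frac\theta{36}-C\delta\theta-C\mu\ge\frac\theta{50}.$$

By (7), this is bounded below by a constant. Finally, $\Omega^\mu_{uu'}=\mu\Gamma_{uu'}$ by Lemma 2(d). □

## 5 Dealing with All Tuning Parameters

### 5.1 Tuning Parameters Below the Noise Level

Theorem 2 requires $\lambda$ to dominate the sampling noise. For smaller $\lambda$, independent variables already cause a constant error.

**Lemma 4.** *Let $H$ and $Q$ be disjoint sets of variables of sizes $h=\lceil n^{1+\alpha^2}\rceil$ and $\lceil n^{1+7\alpha}\rceil$, all independent and standard Gaussian. Put $\tau=\alpha\sqrt{\log n}$. With probability tending to one, the following holds. Every positive definite $W$, indexed by any superset of $H\cup Q$, that satisfies*

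$$|W_{ij}-S_{ij}|\le\frac{\tau}{4\sqrt n}\qquad(i,j\in H\cup Q)$$

*has $(W^{-1})_{jj}\ge1.05$ for some $j\in Q$.*

**Proof.** Let $\xi_i\in\mathbb R^n$ be the data vector of variable $i$. Let $R$ be the Gram matrix of the unit vectors $\xi_a/\|\xi_a\|$, $a\in H$. Standard Gaussian estimates [18] show that, with probability tending to one,

$$\|\xi_i\|^2=(1+o(1))n\ \text{ for all }i\in H\cup Q,\qquad\max_{a\ne a'}|R_{aa'}|\le4\sqrt{\frac{\log n}n},\qquad\|R\|\le(1+o(1))\frac hn .$$

Condition on data for $H$ that satisfy these bounds. For $a\in H$ and $j\in Q$, define

$$z_{aj}=\frac{\langle\xi_a,\xi_j\rangle}{\|\xi_a\|},\qquad\beta_{aj}=e^{-\tau^2/2}\sinh(\tau z_{aj}).$$

The vectors $\beta_j=(\beta_{aj})_{a\in H}$ are independent. Gaussian integration gives

$$\mathbb E\,z_{aj}\beta_{aj}=\tau,\qquad\mathbb E|\beta_{aj}|\le1,\qquad\mathbb E\,\beta_{aj}\beta_{a'j}=\sinh(\tau^2R_{aa'}).$$

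Since $|\sinh x-x|\le|x|^3$ for $|x|\le1$,

$$\|\mathbb E\beta_j\beta_j^T\|\le\tau^2\|R\|+\sinh(\tau^2)+h\left(4\tau^2\sqrt{\log n/n}\right)^3\le2\tau^2h/n .$$

With probability tending to one, all $|z_{aj}|\le3\sqrt{\log n}$, and then $\|\beta_j\|^2\le L:=hn^{6\alpha}$.

The matrix Chernoff bound [17] states the following. If independent positive semidefinite $h\times h$ matrices have norm at most $L$, and the expectation of their sum has norm at most $\nu$, then the sum has norm at most $3\nu$ except with probability $h(e^2/27)^{\nu/L}$. Apply it to $\beta_j\beta_j^T\mathbb 1\{\|\beta_j\|^2\le L\}$ with $\nu=2\tau^2h|Q|/n$. Here $\nu/L\ge n^\alpha$ for large $n$. So, with probability tending to one,

$$\Big\|\frac1{|Q|}\sum_j\beta_j\beta_j^T\Big\|\le6\tau^2h/n. \tag{15}$$

The second moments of $z_{aj}\beta_{aj}$ and $\beta_{aj}$ are at most $(1+4\tau^2)e^{\tau^2}=o(n)$. By Chebyshev's inequality and independence over $j$, with probability tending to one the average of $z_{aj}\beta_{aj}$ over all $(a,j)$ is $\tau+o(1)$, and that of $|\beta_{aj}|$ is at most $1+o(1)$.

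Now let $W$ be as in the statement. We have $S_{aj}=\|\xi_a\|z_{aj}/n$, $z_{aj}\beta_{aj}\ge0$ and $\operatorname{tr}W_{HH}=(1+o(1))h$. The preceding estimates give

$$\frac1{|Q|}\sum_j\beta_j^TW_{Hj}\ge\frac{2\tau h}{3\sqrt n},\qquad\frac1{|Q|}\sum_j\beta_j^TW_{HH}\beta_j\le\frac{7\tau^2h^2}n .$$

Put $y_j=e_j-\frac{\sqrt n}{10\tau h}\beta_j$. The average of $y_j^TWy_j$ is at most $1+o(1)-\frac2{15}+\frac7{100}\le0.95$. Since $1/(W^{-1})_{jj}$ is the minimum of $y^TWy$ over vectors with $j$th coordinate one, the claim follows. □

### 5.2 Proof of Theorem 1

Take $\alpha=\min(\varepsilon,1)/100$, and let $\delta,\lambda_0$ be as in Section 4.3. In this subsection, constants may depend on $\varepsilon$. For a large constant $\sigma$, put

$$\lambda_1=\tfrac14\sigma^2\alpha\sqrt{\log n/n}.$$

The model is the independent union of the following blocks.

1) The variables $H\cup Q$ of Lemma 4, rescaled to have variance $\sigma^2$.
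2) One cascade $\Omega^\mu$ for each $\mu=\lambda_1(1+n^{-\alpha})^i\le\lambda_0$, $i=0,1,2,\dots$
3) Two variables with unit variances and covariance $1/2$.
4) Enough independent standard Gaussian variables to bring the total to $p$.

For large $n$ we have $\lambda_1\ge n^{-1/2}$. So there are $O(n^\alpha\log n)$ cascades, each of dimension $O(n^{1+\alpha})$. The first three items therefore use fewer than $p$ variables. The resulting $\Omega^*$ lies in $\mathcal U(p,d,\kappa)$ for constants $d$ and $\kappa$.

*The sampling event.* Let $T$ be a fixed symmetric matrix with $\|T\|_F\le16$, supported on variables whose covariance matrix has norm at most $3$. The Hanson–Wright inequality [18] gives

$$|\langle T,S-\Sigma^*\rangle|\le C\sqrt{\log n/n}$$

except with probability at most $p^{-3}$. Every entry of $N$ and $Y$, in every cascade, is a functional of this kind. After the first block is rescaled to unit variance, so is every entry of $S$ between different blocks.

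By a union bound, with probability tending to one, all entries of the matrices $N$ and $Y$ are at most $C\sqrt{\log n/n}$ in absolute value. On the same event, all entries of $S$ between blocks are at most $C\sigma\sqrt{\log n/n}$ in absolute value. Here $C$ does not depend on $\sigma$. Choose $\sigma$ so large that both bounds are at most $\delta\lambda_1$. We work on this event, intersected with the event of Lemma 4 and the event that the sample covariance in the third block is $1/2+o(1)$.

*Case 1: $\lambda\le\lambda_1$.* By (2), $|\widehat\Omega_\lambda^{-1}-S|_{\max}\le\lambda_1$. Apply Lemma 4 after dividing both matrices by $\sigma^2$. It gives $j\in Q$ with $(\widehat\Omega_\lambda)_{jj}\ge1.05\sigma^{-2}$, whereas $\Omega^*_{jj}=\sigma^{-2}$.

*Case 2: $\lambda_1\le\lambda\le\lambda_0$.* Problem (1) splits over the blocks. Some cascade has $\mu\le\lambda\le\mu(1+n^{-\alpha})$. Since $\mu\ge n^{-1/2}$, we have $n^{-\alpha}\le\mu^{2\alpha}$, so (10) holds. Theorem 2 gives a constant error and both additional conclusions of Theorem 1, for a sufficiently large $C_0$.

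*Case 3: $\lambda\ge\lambda_0$.* The problem again splits over the blocks. Suppose that the entrywise error on the third block is less than a small constant $c'$. Then the off-diagonal entry of the solution on that block is nonzero. By (2), the fitted covariance differs from the sample covariance by exactly $\lambda\ge\lambda_0$. But both are within $Cc'+o(1)$ of $1/2$. This is impossible when $c'$ is a small multiple of $\lambda_0$.

Taking $c$ to be the smallest constant from the three cases proves Theorem 1. □

## 6 Comparison with Overlapping Decomposition

The failure disappears when (1) is solved on bounded neighborhoods. The following is a standard perturbation bound, included to make the comparison precise.

**Proposition 1.** *Let $\Omega^*\in\mathcal U(p,d,\kappa)$ and $\omega=\lambda+|S-\Sigma^*|_{\max}$. Let $\mathcal B$ be a set of at most $k$ variables that contains $i$, and suppose that $|\Omega^*_{ij}|\le\rho$ for $j\notin\mathcal B$. If $k\kappa\omega\le1/2$, then column $i$ of the solution of (1) on $\mathcal B$, extended by zeros, is within*

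$$2k\kappa^2\omega+(\kappa^2+1)\sqrt d\,\rho$$

*of $\Omega^*e_i$ in Euclidean norm.*

**Proof.** Let $W$ be the inverse of the local solution. By (2), $\|W-\Sigma^*_{\mathcal{BB}}\|\le k\omega$. Hence $\|W^{-1}-(\Sigma^*_{\mathcal{BB}})^{-1}\|\le2k\kappa^2\omega$. The identity $\Sigma^*\Omega^*=I$ gives

$$(\Sigma^*_{\mathcal{BB}})^{-1}e_i-\Omega^*_{\mathcal Bi}=(\Sigma^*_{\mathcal{BB}})^{-1}\Sigma^*_{\mathcal B\mathcal B^c}\Omega^*_{\mathcal B^ci}.$$

Finally, $\|\Omega^*_{\mathcal B^ci}\|_2\le\sqrt d\,\rho$. □

Suitable blocks can be found from the data. For fixed $d,\kappa$, with $p\to\infty$ and $\log p=o(n)$, CLIME has entrywise error at most $C\sqrt{\log p/n}$ with probability tending to one [7]. Let $\mathcal B_i$ consist of $i$ and the positions where column $i$ of CLIME exceeds this bound in absolute value. Then $|\mathcal B_i|\le d$, and Proposition 1 applies with $\rho=2C\sqrt{\log p/n}$.

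Now take the model of Theorem 1 and any $\lambda\asymp\sqrt{\log p/n}$. The overlapping sub-problems on $\mathcal B_1,\dots,\mathcal B_p$ estimate every column with error $O(\sqrt{\log p/n})$. The single problem, with the same data and penalty, has a constant error in some entry. So the single graphical lasso need not be close to its own neighborhood sub-problems, and here the sub-problems give the correct answer.

## 7 Conclusion and Future Work

Under bounded degree and bounded eigenvalues alone, the graphical lasso is consistent when $p\log p=o(n)$ [4]. We have shown that it can be inconsistent for every tuning parameter when $p=\lfloor n^{1+\varepsilon}\rfloor$, with bounds on degree and eigenvalues that depend on $\varepsilon$. This supplies a lower bound for the argument of [1] in favor of decomposition. The cause is that shrinkage errors can travel through the graph and concentrate on a few nodes.

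Several questions remain. We have not shown that the failure persists when every nonzero entry of the precision matrix is bounded away from zero. We have also not treated standardized inputs, adaptive weights or nonconvex penalties. Finally, our degree bound is very large, and it would be useful to know the smallest degree at which inconsistency can occur.

## References

[1] G. Song, L. Han, and K. Xie, "Overlapping decomposition for Gaussian graphical modeling," *IEEE Trans. Knowl. Data Eng.*, 2015, doi:10.1109/TKDE.2015.2407358.

[2] M. Yuan and Y. Lin, "Model selection and estimation in the Gaussian graphical model," *Biometrika*, vol. 94, pp. 19–35, 2007.

[3] J. Friedman, T. Hastie, and R. Tibshirani, "Sparse inverse covariance estimation with the graphical lasso," *Biostatistics*, vol. 9, pp. 432–441, 2008.

[4] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu, "Sparse permutation invariant covariance estimation," *Electron. J. Statist.*, vol. 2, pp. 494–515, 2008.

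[5] P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Statist.*, vol. 5, pp. 935–980, 2011.

[6] N. Meinshausen and P. Bühlmann, "High-dimensional graphs and variable selection with the lasso," *Ann. Statist.*, vol. 34, pp. 1436–1462, 2006.

[7] T. Cai, W. Liu, and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, pp. 594–607, 2011.

[8] N. Meinshausen, "A note on the lasso for Gaussian graphical model selection," *Statist. Probab. Lett.*, vol. 78, pp. 880–884, 2008.

[9] O. Heinävaara, J. Leppä-aho, J. Corander, and A. Honkela, "On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation," *BMC Bioinformatics*, vol. 17, 2016.

[10] J. Kelner, F. Koehler, R. Meka, and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. Adv. Neural Inform. Process. Syst.*, 2020.

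[11] R. Mazumder and T. Hastie, "Exact covariance thresholding into connected components for large-scale graphical lasso," *J. Mach. Learn. Res.*, vol. 13, pp. 781–794, 2012.

[12] D. M. Witten, J. H. Friedman, and N. Simon, "New insights and faster computations for the graphical lasso," *J. Comput. Graph. Statist.*, vol. 20, pp. 892–900, 2011.

[13] C.-J. Hsieh, A. Banerjee, I. S. Dhillon, and P. Ravikumar, "A divide-and-conquer method for sparse inverse covariance estimation," in *Proc. Adv. Neural Inform. Process. Syst.*, 2012.

[14] S. Fattahi and S. Sojoudi, "Graphical lasso and thresholding: Equivalence and closed-form solutions," *J. Mach. Learn. Res.*, vol. 20, 2019.

[15] C. C. Johnson, A. Jalali, and P. Ravikumar, "High-dimensional sparse inverse covariance estimation using greedy methods," in *Proc. Int. Conf. Artif. Intell. Statist.*, 2012.

[16] M. J. Wainwright, "Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)," *IEEE Trans. Inform. Theory*, vol. 55, pp. 2183–2202, 2009.

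[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
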